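# Robust Sparse Recovery with Weakly Convex Penalties: A Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Yang, Gu and So stated an error bound for sparse recovery with an $\ell_1$ loss and a weakly convex penalty, under a restricted isometry property (RIP). We show that the bound is false as stated: with the minimax-concave penalty, one large outlier defeats it, however small a positive bound is placed on the RIP constant. We then give a short proof of the bound for every penalty in their class, normalized to unit slope at the origin, under their hypotheses and one further condition, $\beta Z\le\sqrt{k_1k_2}/12$. Here $k_1,k_2$ are the sparsity levels of the signal and the noise, $\beta$ measures nonconvexity, and $Z$ is the total magnitude of the $k_2$ largest noise entries. This condition is empty for the $\ell_1$ penalty. For a fixed range of the regularization parameter, it is optimal over the class up to a constant factor. The proof replaces the tail of the error by one sparse vector and applies the RIP once.

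*Keywords:* Robust sparse recovery, weakly convex penalty, restricted isometry property, null space property

## 1. Introduction

Robust sparse recovery seeks a nearly sparse signal $\mathbf x\in\mathbb R^N$ from measurements

$$\mathbf y=\mathbf A\mathbf x-\mathbf z,\tag{1}$$

where $\mathbf A\in\mathbb R^{M\times N}$, $M<N$, and the noise $\mathbf z$ has a few dominant entries. Liu, Yang, Gu and So [1] estimate $\mathbf x$ by a global minimizer $\mathbf x^*$ of

$$\min_{\mathbf x'}\ \|\mathbf A\mathbf x'-\mathbf y\|_1+\lambda J(\mathbf x'),\tag{2}$$

where $J$ is a weakly convex penalty with slope $\alpha$ at the origin and nonconvexity $\beta$. Let $\delta_{2k_1,2k_2}$ be the RIP constant of $[\mathbf A\ \ {-\mathbf I}]$. Their Theorem 1 asserts that if, for some $\gamma\ge1$,

$$\frac1\gamma\sqrt{\frac{k_2}{k_1}}\le\lambda\alpha\le\gamma\sqrt{\frac{k_2}{k_1}},\qquad \delta_{2k_1,2k_2}\le\frac1{\sqrt{1+2(\gamma^2+\frac14)^2}},\tag{3}$$

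then

$$J(\mathbf x^*-\mathbf x)\le C_1J(\mathbf x_{-k_1})+C_2\|\mathbf z_{-k_2}\|_1.\tag{4}$$

They write $\lambda$ in place of $\lambda\alpha$, tacitly normalizing $\alpha=1$. The constants produced by their proof depend on $\delta_{2k_1,2k_2}$, $\gamma$ and $\lambda$.

For the $\ell_1$ penalty, Li [2] proved recovery of exactly sparse pairs when $\gamma=2$ and $\delta_{2k_1,2k_2}<1/18$. Adcock, Bao, Jakeman and Narayan [3] covered nearly sparse pairs under a weaker condition. A later paper by Yang et al. [4] treats weakly convex penalties through a double null space property. The proofs in [1, 2] cut the tail of the error into consecutive blocks and estimate each block. In the noise model without outliers, Cai and Zhang [5] and Xu and Xu [6] avoid blocks by writing the tail, inductively, as a convex combination of sparse vectors. This idea is the closest predecessor of our argument.

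**The theorem of [1] cannot be proved as stated, because it is false.** A bounded penalty charges only a bounded price for fitting an outlier, whereas the $\ell_1$ loss charges an unbounded price for leaving it unfitted. Our contributions are as follows:

i) We prove (4) under (3) and the additional condition $\beta Z\le\sqrt{k_1k_2}/12$, where $Z$ is the sum of the $k_2$ largest absolute entries of $\mathbf z$ (Corollary 1). The signal is unrestricted, and the constants are $C_1=68$ and $C_2=68/\lambda$. This follows from a more general theorem whose proof is self-contained and uses the RIP once.

ii) We give explicit counterexamples to (4) under (3) alone. They show that, for fixed $\gamma$, the additional condition can be improved by at most a constant factor (Proposition 1).

Throughout, $\lambda>0$, $1\le k_1\le N$ and $1\le k_2\le M$. The vector $\mathbf u_S$ agrees with $\mathbf u$ on $S$ and vanishes on the complement $\overline S$. The vector $\mathbf u_{-k}$ is obtained by zeroing $k$ largest absolute entries of $\mathbf u$, with ties broken arbitrarily. A stacked vector $[\mathbf u;\mathbf v]$ is $(k_1,k_2)$-sparse if $\mathbf u$ is $k_1$-sparse and $\mathbf v$ is $k_2$-sparse.

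## 2. Model Development

The penalty is $J(\mathbf x)=\sum_iF(x_i)$, with $F$ taken from the class used in [1, 7].

**Definition 1:** The function $F:\mathbb R\to\mathbb R$ satisfies:

(a) $F$ is even, $F(0)=0$, and $F\not\equiv0$;

(b) $F$ is nondecreasing on $[0,\infty)$;

(c) the secant slope $\varphi(t)=F(t)/t$ is nonincreasing on $(0,\infty)$;

(d) $F(t)-\xi t^2$ is convex on $[0,\infty)$ for some $\xi\le0$.

Put $\varphi(0)=\alpha=\lim_{t\downarrow0}\varphi(t)$ and $\beta=-\xi/\alpha$. Properties (a)–(c) give $F(t)>0$ for $t\ne0$. They also give $F(s+t)\le F(s)+F(t)$ for all real $s,t$. Indeed, for $s,t>0$ we have $(s+t)\varphi(s+t)\le s\varphi(s)+t\varphi(t)$, and (a) and (b) handle the other signs. By (d), $\varphi(t)-\xi t$ is nondecreasing, so $\alpha$ is finite and

$$\alpha(1-\beta t)\le\varphi(t)\le\alpha\qquad(t\ge0).\tag{5}$$

The main example in [1] is the minimax-concave penalty, which has $\alpha=1$:

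$$F(t)=\begin{cases}|t|-\beta t^2,&|t|\le1/(2\beta),\\ 1/(4\beta),&|t|>1/(2\beta).\end{cases}\tag{6}$$

With $\hat{\mathbf A}=[\mathbf A\ \ {-\mathbf I}]$, problem (2) is equivalent to

$$\min_{\mathbf x',\mathbf z'}\ \lambda J(\mathbf x')+\|\mathbf z'\|_1\qquad\text{s.t.}\quad\hat{\mathbf A}[\mathbf x';\mathbf z']=\mathbf y.\tag{7}$$

## 3. Model Analysis

**Definition 2** [2]**:** The constant $\delta_{k_1,k_2}$ is the least $\delta\ge0$ such that $\big|\|\hat{\mathbf A}\mathbf h\|_2^2-\|\mathbf h\|_2^2\big|\le\delta\|\mathbf h\|_2^2$ for every $(k_1,k_2)$-sparse $\mathbf h$.

From now on, $\delta=\delta_{2k_1,2k_2}$ and $\mathbf E=\mathbf I-\hat{\mathbf A}^T\hat{\mathbf A}$. The spectral norm of a symmetric matrix is the largest absolute value of its quadratic form on the unit sphere. Applying this to a principal submatrix of $\mathbf E$ gives the standard reformulation

$$\langle\mathbf E\mathbf h,\mathbf h'\rangle\le\delta\|\mathbf h\|_2\|\mathbf h'\|_2,\tag{8}$$

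valid whenever $\mathbf h$ and $\mathbf h'$ are supported on a common set with at most $2k_1$ signal indices and $2k_2$ noise indices.

The first lemma is the dual form of the decomposition in [5, 6]. In this form it needs only the greedy rule for the fractional knapsack problem.

**Lemma 1:** Let $\mathbf g,\mathbf r\in\mathbb R^d$, let $c>0$, and let $k$ be a positive integer. Suppose $\|\mathbf r\|_\infty\le c$ and $\|\mathbf r\|_1\le kc$. Then there is a $k$-sparse $\mathbf w$, supported in the support of $\mathbf r$, with

$$\langle\mathbf g,\mathbf r\rangle\le\langle\mathbf g,\mathbf w\rangle,\qquad\|\mathbf w\|_2^2\le c\|\mathbf r\|_1.$$

*Proof:* Assume $\mathbf r\neq\mathbf 0$. Keep only the coordinates in its support, ordered so that $|g_1|\ge|g_2|\ge\cdots$. The integer $j=\lceil\|\mathbf r\|_1/c\rceil$ exceeds neither $k$ nor the number of these coordinates. Set $|w_i|=c$ for $i<j$, $|w_j|=\|\mathbf r\|_1-(j-1)c$, and $w_i=0$ for $i>j$, with signs such that $g_iw_i\ge0$. Then $\|\mathbf w\|_\infty\le c$ and $\|\mathbf w\|_1=\|\mathbf r\|_1$, which gives the norm bound. Moreover,

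$$\langle\mathbf g,\mathbf w\rangle-\langle\mathbf g,\mathbf r\rangle\ge\sum_i\big(|g_i|-|g_j|\big)\big(|w_i|-|r_i|\big)\ge0,$$

because every summand is nonnegative. ∎

**Lemma 2:** Suppose $\delta\le1/\sqrt2$, and put $\theta=\delta/\sqrt{1-\delta^2}$. Let $\mathbf h=[\mathbf u;\mathbf v]$ satisfy $\hat{\mathbf A}\mathbf h=\mathbf 0$. Let $S$ index the $k_1$ largest absolute entries of $\mathbf u$, and $T$ the $k_2$ largest of $\mathbf v$. Then $\mathbf h_0=[\mathbf u_S;\mathbf v_T]$ obeys

$$\|\mathbf h_0\|_2\le\theta L,\qquad L=\frac{\|\mathbf u_{\overline S}\|_1}{\sqrt{k_1}}+\frac{\|\mathbf v_{\overline T}\|_1}{\sqrt{k_2}}.\tag{9}$$

*Proof:* Assume $\mathbf h_0\ne\mathbf 0$, and put $m=\max\{\|\mathbf h_0\|_2,L\}$ and $\mathbf g=\mathbf E\mathbf h_0$. Since $\|\mathbf u_{\overline S}\|_\infty\le\|\mathbf u_S\|_2/\sqrt{k_1}$, Lemma 1 applies to $\mathbf u_{\overline S}$ with $k=k_1$ and $c=m/\sqrt{k_1}$. Likewise, it applies to $\mathbf v_{\overline T}$ with $k=k_2$ and $c=m/\sqrt{k_2}$.

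Use the corresponding parts of $\mathbf g$ and stack the two outputs. This gives a $(k_1,k_2)$-sparse $\mathbf w$, with support disjoint from that of $\mathbf h_0$, such that $\langle\mathbf g,\mathbf h-\mathbf h_0\rangle\le\langle\mathbf g,\mathbf w\rangle$ and $\|\mathbf w\|_2^2\le mL$. As $\mathbf E\mathbf h=\mathbf h$, (8) yields

$$\|\mathbf h_0\|_2^2=\langle\mathbf E\mathbf h_0,\mathbf h\rangle\le\langle\mathbf E\mathbf h_0,\mathbf h_0+\mathbf w\rangle\le\delta\|\mathbf h_0\|_2\sqrt{\|\mathbf h_0\|_2^2+mL}.\tag{10}$$

Hence $\|\mathbf h_0\|_2^2\le\theta^2mL$. Since $\theta\le1$, this rules out $\|\mathbf h_0\|_2>L$. Thus $m=L$, and (9) follows. ∎

The corrected theorem asks that the range for $\lambda$ in (3) be respected by the secant slopes of $F$ up to the scale of the outliers.

**Theorem 1:** Let $F$ satisfy (a)–(c), let $\gamma\ge1$, and suppose $\delta<1/\sqrt{2+\gamma^2}$. Let $\mathbf y=\mathbf A\mathbf x-\mathbf z$, let $Z$ be the sum of the $k_2$ largest absolute entries of $\mathbf z$, and assume

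$$\frac1\gamma\sqrt{\frac{k_2}{k_1}}\le\lambda\varphi(t)\le\gamma\sqrt{\frac{k_2}{k_1}}\qquad\text{for }0\le t\le t_0:=\frac{3Z}{\sqrt{k_1k_2}}.\tag{11}$$

Then every global minimizer $\{\mathbf x^*,\mathbf z^*\}$ of (7) obeys

$$J(\mathbf x^*-\mathbf x)\le\frac{2(1+\rho)}{1-\rho}\left(J(\mathbf x_{-k_1})+\frac{\|\mathbf z_{-k_2}\|_1}{\lambda}\right),\qquad\rho=\theta\sqrt{1+\gamma^2}<1.\tag{12}$$

*Proof:* The condition on $\delta$ is equivalent to $\rho<1$ and implies $\delta<1/\sqrt2$. Put $\mathbf u=\mathbf x^*-\mathbf x$ and $\mathbf v=\mathbf z^*-\mathbf z$, so that $\hat{\mathbf A}[\mathbf u;\mathbf v]=\mathbf 0$. Take $S,T,\mathbf h_0,L$ as in Lemma 2, and define

$$\begin{aligned}H&=\lambda J(\mathbf u_S)+\min\{\|\mathbf v_T\|_1,Z\},\\ R&=\lambda J(\mathbf u_{\overline S})+\|\mathbf v_{\overline T}\|_1,\\ \sigma&=\lambda J(\mathbf x_{-k_1})+\|\mathbf z_{-k_2}\|_1.\end{aligned}$$

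We show that $R\le H+2\sigma$ and $H\le\rho R$. These inequalities give $\lambda J(\mathbf u)\le H+R\le2\sigma(1+\rho)/(1-\rho)$, which is (12).

*Proof that $R\le H+2\sigma$.* By subadditivity, $F(x_i)-F(x_i^*)$ is at most $F(u_i)$ and also at most $2F(x_i)-F(u_i)$. Use the first bound on the $k_1$ largest absolute entries of $\mathbf x$ and the second elsewhere. Since $S$ maximizes $J(\mathbf u_S)$ among sets of size $k_1$,

$$J(\mathbf x)-J(\mathbf x^*)\le J(\mathbf u_S)-J(\mathbf u_{\overline S})+2J(\mathbf x_{-k_1}).$$

The same argument applies to $\mathbf z$. Its $k_2$ largest entries contribute at most $Z$ as well, because $|z_i|-|z_i^*|\le|z_i|$. Thus

$$\|\mathbf z\|_1-\|\mathbf z^*\|_1\le\min\{\|\mathbf v_T\|_1,Z\}-\|\mathbf v_{\overline T}\|_1+2\|\mathbf z_{-k_2}\|_1.$$

Multiply the first inequality by $\lambda$ and add the second. The left side is nonnegative by optimality, so $R\le H+2\sigma$.

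*Proof that $H\le\rho R$.* Put $\tau=\min_{i\in S}|u_i|$, $p=\lambda\varphi(\tau)\sqrt{k_1}$ and $q=\sqrt{k_2}$. By (c), $F(u_i)\le\varphi(\tau)|u_i|$ on $S$, and the reverse inequality holds off $S$. Therefore

$$\lambda J(\mathbf u_S)\le p\|\mathbf u_S\|_2,\qquad R\ge\min\{p,q\}\,L.$$

By Lemma 2, it now suffices to prove

$$H\le\sqrt{1+\gamma^2}\,\min\{p,q\}\,\|\mathbf h_0\|_2.\tag{13}$$

We have $p\le\gamma q$, by (11) and $\varphi(\tau)\le\varphi(0)$. If also $p\ge q/\gamma$, then

$$H\le p\|\mathbf u_S\|_2+q\|\mathbf v_T\|_2\le\sqrt{p^2+q^2}\,\|\mathbf h_0\|_2,$$

which gives (13). If $p<q/\gamma$, then (11) forces $\tau>t_0$, so $\lambda J(\mathbf u_S)\ge\lambda k_1t_0\varphi(t_0)\ge3Z/\gamma$. Hence

$$H\le(1+\gamma/3)\,\lambda J(\mathbf u_S)\le\sqrt{1+\gamma^2}\;p\,\|\mathbf h_0\|_2,$$

which is again (13). ∎

**Corollary 1:** Let $F$ satisfy Definition 1, assume (3), and suppose

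$$\beta Z\le\tfrac1{12}\sqrt{k_1k_2}.\tag{14}$$

Then every global minimizer of (7) obeys (4) with $C_1=68$ and $C_2=68/\lambda$.

*Proof:* By (14), $\beta t_0\le1/4$. Hence (3) and (5) give (11) with $4\gamma/3$ in place of $\gamma$. Since $\gamma^2+\frac14\ge\frac54\gamma$ for $\gamma\ge1$, the corresponding $\rho$ satisfies

$$\rho^2\le\frac{1+16\gamma^2/9}{2(\gamma^2+\frac14)^2}\le\frac{25\gamma^2/9}{25\gamma^2/8}=\frac89.$$

Theorem 1 therefore applies, and $2(1+\rho)/(1-\rho)\le2(17+12\sqrt2)<68$. ∎

**Remark 1:** For $F(t)=|t|$, Theorem 1 places no restriction on $\mathbf z$. The same is true of any penalty whose secant slopes satisfy (11) for all $t\ge0$. The table compares RIP thresholds for the $\ell_1$ penalty. The entry for [3] is its Theorem 3.7, as restated in [8, Theorem II.2]. That result also allows complex data and an $\ell_2$ tolerance in the constraint, which we do not treat.

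| Result | Threshold for $\delta$ | $\gamma=1$ | $\gamma=2$ |
|---|---|---|---|
| [1] | $\big(1+2(\gamma^2+\frac14)^2\big)^{-1/2}$ | 0.492 | 0.164 |
| [3] | $\big(1+(\frac1{2\sqrt2}+\sqrt{1+\gamma^2})^2\big)^{-1/2}$ | 0.492 | 0.360 |
| Theorem 1 | $(2+\gamma^2)^{-1/2}$ | 0.577 | 0.408 |

**Remark 2:** The proof uses only that $\{\mathbf x^*,\mathbf z^*\}$ is feasible and costs no more than $\{\mathbf x,\mathbf z\}$. Under the hypotheses of Theorem 1 or Corollary 1, a $(k_1,k_2)$-sparse pair is therefore the unique global minimizer of (7).

**Remark 3:** The simplification comes from (10), where the RIP is applied to $\mathbf h_0$ and $\mathbf h_0+\mathbf w$. Together with Lemma 1, this line replaces four ingredients of [1]: the block partitions, the refined orthogonality lemma, the $\ell_1$–$\ell_2$ estimate for each block, and the maximization over an auxiliary parameter. It also avoids the inductive decomposition of [5, 6], and the quadratic identity with tuned parameters used in [5].

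Versions of Lemma 2 for a single sparsity level are known [9, 10]. The comparison of $F$ with its secant at $\tau$ is due to Gribonval and Nielsen [11]. The inequality $R\le H+2\sigma$ is the usual cone inequality [12, Lemma 4.15], with the cap $Z$ added.

## 4. Counterexamples

This section shows why (14) is needed. It is not used in the proofs above.

**Proposition 1:** Let $k_1,k_2\ge1$, $0<\delta_0\le1$ and $\lambda,\beta>0$, and let $F$ be given by (6). There is a matrix $\mathbf A$, with $M<N$ and $\delta_{2k_1,2k_2}\le\delta_0$, having the following property. For every $k_1$-sparse $\mathbf x$ and every

$$\mathbf z=-s\mathbf e_1,\qquad s>\frac{51\lambda k_1}{\delta_0^2\beta},$$

problem (2) has a global minimizer, and every global minimizer differs from $\mathbf x$. In particular, (4) fails for all constants $C_1,C_2$.

*Proof:* Put $\varepsilon=\delta_0/5$ and $K=\lceil8k_1/\varepsilon^2\rceil$. Choose $M=4^n\ge K$ so large that $(2k_1+2k_2)2^{-n}\le\varepsilon$. Let $\mathbf 1$ denote an all-ones vector, and let $\mathbf Q$ be the $n$th Kronecker power of $\mathbf I_4-\frac12\mathbf 1\mathbf 1^T$. This matrix is symmetric and orthogonal, its entries are $\pm2^{-n}$, and $\mathbf Q\mathbf 1=\pm\mathbf 1$.

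Set $\mathbf B=[\mathbf Q\ \ 2^{-n}\mathbf 1]$, so that $N=M+1$. The columns of $[\mathbf B\ \ {-\mathbf I}]$ are unit vectors whose pairwise inner products have magnitude at most $2^{-n}$. By Gershgorin's theorem, its RIP constant of order $(2k_1,2k_2)$ is at most $\varepsilon$.

Let $\mathbf a\in\mathbb R^N$ have its first $K$ entries equal to $K^{-1/2}$ and the others zero, and define

$$\mathbf A=\mathbf B+(\mathbf e_1-\mathbf B\mathbf a)\mathbf a^T.$$

Then $\mathbf A\mathbf a=\mathbf e_1$. Since $\|\mathbf B\mathbf a\|_2=1$, every $2k_1$-sparse $\mathbf u$ satisfies

$$\|(\mathbf A-\mathbf B)\mathbf u\|_2\le2|\mathbf a^T\mathbf u|\le2\sqrt{2k_1/K}\,\|\mathbf u\|_2\le\varepsilon\|\mathbf u\|_2.$$

Thus $\|\hat{\mathbf A}\mathbf h\|_2\in[1-2\varepsilon,1+2\varepsilon]$ for every $(2k_1,2k_2)$-sparse unit vector $\mathbf h$. It follows that $\delta_{2k_1,2k_2}\le4\varepsilon+4\varepsilon^2\le\delta_0$.

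The objective in (2) is at least $s$ at $\mathbf x$. At $\mathbf x+s\mathbf a$ the residual vanishes, and the objective is at most

$$\frac{\lambda(K+k_1)}{4\beta}\le\frac{202\lambda k_1}{4\delta_0^2\beta}<s.$$

So $\mathbf x$ is not a global minimizer.

To see that a minimizer exists, cover $\mathbb R^N$ by finitely many closed polyhedra on each of which the objective is a polynomial of degree at most two. Such a polynomial, if bounded below on a nonempty polyhedron, attains its infimum there by the Frank–Wolfe theorem [13]. At any global minimizer, the left side of (4) is positive and the right side is zero. ∎

Now fix $\gamma$, take $\lambda=\sqrt{k_2/k_1}$, and let $\delta_0$ be the RIP bound in (3). All hypotheses of [1, Theorem 1] hold, yet recovery fails once $\beta Z>51\delta_0^{-2}\sqrt{k_1k_2}$. Hence (14) has the optimal order in $\beta$, $k_1$ and $k_2$. For $\gamma=1$, its constant $1/12$ cannot be raised to $213$.

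The example also locates the error in [1]. Just before its equation (37), the ratio

$$\frac{\lambda J(\mathbf u_S)+\|\mathbf v_T\|_1}{\lambda J(\mathbf u_{\overline S})+\|\mathbf v_{\overline T}\|_1}$$

is bounded by its $\ell_1$ counterpart. For the null vector $[s\mathbf a;s\mathbf e_1]$, this ratio is at least $4\beta s/(\lambda K)$, whereas the $\ell_1$ ratio does not depend on $s$.

## 5. Conclusion

The guarantee of [1] fails for large outliers. It holds under its original hypotheses once $\beta Z\le\sqrt{k_1k_2}/12$, and for fixed $\gamma$ this restriction is optimal over the penalty class up to a constant factor. The proof needs one greedy choice of a sparse vector, one application of the RIP, and one secant comparison.
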